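# Locating the Jumps of a Mixture of Uniform Distributions: A Nearly Tight Tradeoff among Passes, Memory and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream holds $n$ independent samples, in adversarial order, from a mixture of $k\ge2$ uniform distributions on $[0,1]$. We ask how accurately the jumps of the density can be located with $\ell\le\log n$ passes and $s$ bits of memory. Suppose that the density is at most 2, that its jumps have size at least $\kappa\le 1$ and are at least $1/(400k)$ apart, and that $s$ and $\kappa^2n$ exceed $k$ by polylogarithmic factors. We prove that the optimal error is

$$\tilde\Theta\left(\frac1{\kappa^2n}+\frac1k\Big(\frac{k^2}{\kappa^2ns}\Big)^{1-2^{-\ell}}\right).$$

Thus, already for two components, the statistically optimal error $\tilde O(1/n)$ takes $\tilde\Theta(n^{1/(2^\ell-1)})$ bits. The lower bound holds for arbitrary randomized algorithms. For the same separated mixtures, with $k$ fixed, $\kappa=1/2$ and polylogarithmic memory, $\ell$ passes attain the optimal $L^p$ rate ($1\le p\le2$) up to logarithms exactly when $p\le2-2^{1-\ell}$.

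## 1. Introduction

A data set that is too large for memory can often be scanned several times. When the data are random samples, one would like to know how many scans, and how much memory, it takes to extract all the accuracy that the samples contain.

Chang and Kannan [6] studied multiple pass learning for mixtures of $k$ uniform distributions, with the samples ordered by an adversary. The density of such a mixture is a step function. Their algorithm finds the intervals that contain its jumps and zooms in on them. Given a large enough sample, it reaches $L^1$ error $\epsilon$ with $2\ell$ passes and $\tilde O(k^3/\epsilon^{2/\ell})$ bits. They also proved a lower bound of similar shape, but for a different problem, in which the mixture has about $1/\epsilon$ components and only its first few steps must be learned.

This leaves two questions. Is any tradeoff between passes and memory forced by a mixture with few components? And how fast can an algorithm zoom in on a jump?

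We answer both for the task at the center of their algorithm, which is to locate the jumps. With unlimited memory, $n$ samples determine a jump of constant size to within about $1/n$ [8]. Suppose that a jump has been confined to an interval holding $N$ samples. Splitting the interval into $s$ parts reduces $N$ to about $N/s$. We show that one pass can reduce it to about $\sqrt{N/s}$, and that no algorithm can improve on iterating this map. The memory needed for full accuracy is therefore about

$$n,\quad n^{1/3},\quad n^{1/7},\quad n^{1/15},\ \dots$$

for one, two, three, four, … passes.

The algorithm is short. It sketches the differences between the counts of nearby cells. Away from the jumps these differences are only sampling noise, so a jump stands out as a heavy coordinate.

The lower bound is the main contribution. We write a step function as a sum of increments on nested windows of decreasing length, and the adversary presents the finest increment first. Each increment is shared among a team of players, who also hold decoys in all the other windows. The decoys cancel when the team's rates are added, so the mixture still has few components. Sampling noise keeps them from cancelling exactly in the data. As a result, a team cannot detect its increment until it is told where to look, and this information advances by one level per pass.

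### 1.1. Our Results

The class of mixtures and the standing assumptions on the parameters are given in Section 2.1. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. Write

$$\rho=\frac{k^2}{\kappa^2ns}.$$

1. In Section 3, we give an $\ell$-pass algorithm that locates all jumps with error $\tilde O\big(1/(\kappa^2n)+\rho^{1-2^{-\ell}}/k\big)$. It needs the jumps to be separated by $\Delta_0=\tilde O\big(1/(\kappa^2n)+1/\sqrt{\kappa^2ns}\big)$.
2. In Section 4, we prove the lower bound $\Omega\big(1/(\kappa^2n)+\ell^{-8}\rho^{1-2^{-\ell}}/k\big)$. It holds for every $k\ge2$, even when the jumps are $1/(400k)$ apart.
3. In Section 5, we show that some separation is necessary. At separation $c/\sqrt{\kappa^2ns\ell}$, for a small constant $c$, one cannot even decide whether there is a jump.
4. In Section 6, we treat the $L^p$ error of the density for $1\le p\le2$, with $\kappa=1/2$ and separation $1/(400k)$. The optimal error is $\tilde\Theta\big(\sqrt{k/n}+\rho^{(1-2^{-\ell})/p}\big)$.

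In the last result, $L^1$ is the boundary case in which one pass is enough with $\tilde O(k)$ bits. We therefore do not claim a tradeoff for the $L^1$ problem of [6]. The tradeoff appears for the jump locations and for $p>1$.

### 1.2. Related Work

*Mixtures and histograms.* Guha and McGregor [10] reduced the memory of the Chang–Kannan algorithm and showed that one pass can simulate it on a randomly ordered stream. Their pass elimination method [11] sharpens the streaming bound for the greater-than function, which underlies the lower bound in [6]. Encoding greater-than in that way still requires many components. We know of no earlier bound on the number of passes for mixtures of a bounded number of uniform distributions.

Sketching local differences to build histograms in one pass goes back to Gilbert et al. [9]. Our algorithm combines this idea with CountSketch [7] and the zooming of [6]. Ta and Vu [16] give one-pass bounds for the related problem of finding a good split in worst-case labeled data.

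*Information complexity.* We use the Pythagorean lemma of Bar-Yossef et al. [2], together with the chain of small steps from their lower bound for $\ell_\infty$ distance. Price and Woodruff [14] applied that lower bound to sparse recovery. Braverman et al. [3] developed Hellinger arguments for players who hold samples. Li and Lyu [12] prove a multiple pass bound for uniformity testing that constrains the product of passes and memory.

Those arguments limit total communication, which is only polylogarithmic in our problem for fixed $k$ once enough passes are allowed. To count passes, we present the levels in reverse order, as is usual in pointer chasing [11, 13]. The new ingredients are the decoy construction, which yields independent samples from a mixture with few components, and its combination with the recursion in Lemma 4.1(c).

*Doubly logarithmic bounds.* Lower bounds of order $\log\log n$ are known for the number of passes for selection in randomly ordered streams [5], and for the number of adaptive linear measurements in sparse recovery [14]. Our problem is easy in random order, and our bound is not restricted to linear measurements.

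## 2. Preliminaries

### 2.1. Mixtures and Algorithms

A *jump* of a step density $F$ on $[0,1]$ is a point of $(0,1)$ at which its value changes. The *size* of the jump is the absolute value of the change.

**Definition 2.1.** *The class $\mathcal M(k,\kappa,\Delta)$ consists of the densities $F\le2$ of mixtures of at most $k$ uniform distributions on subintervals of $[0,1]$, such that every jump has size at least $\kappa$ and is at distance at least $\Delta$ from the other jumps and from $0$ and $1$.*

Such a density has at most $2k$ jumps. An output *locates the jumps with error $\gamma$* if it lists one number per jump, and its $j$th number is within $\gamma$ of the $j$th jump from the left.

The input consists of $n$ independent samples from $F$. An adversary who knows $F$ and the samples, but not the algorithm's coins, chooses one order for all passes. An *$(\ell,s)$-algorithm* makes $\ell$ passes and retains $s$ bits between consecutive points.

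For the lower bounds, the algorithm may use unlimited computation, a free random string, all the parameters, and its position in the stream. Its answer is a function of the random string and of its memory at the ends of the passes. The algorithm of Section 3 pays for its own random bits and working space, and reads only $O(\log n)$ bits of each point.

Logarithms are to base 2. Throughout, for a sufficiently large absolute constant $C_*$, we assume

$$k\ge2,\qquad 0<\kappa\le1,\qquad 1\le\ell\le\log n,\qquad \kappa^2n\ge C_*k\log n,\qquad s\ge C_*k\log^2n. \tag{2.1}$$

In particular, $\rho\le1$.

### 2.2. Probabilistic Tools

The first fact follows from Bernstein's inequality and a union bound.

**Fact 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. If $F\le2$, then with probability at least $1-1/(2n)$, every dyadic interval $I$ of length $w\ge(\log n)/n$ contains $n\int_IF\pm C_0\sqrt{nw\log n}$ samples.*

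**Fact 2.3** (CountSketch [7]). *Let $y\in\mathbb Z^M$, $M\le n$, be presented as $O(n)$ updates of $\pm1$. Let $y^{(b)}$ be $y$ with its $b$ entries of largest magnitude set to zero. There is a one-pass linear sketch of $O(b\log^2n)$ bits, random bits included, which with probability at least $1-n^{-3}$ estimates every $y_j$ to within $\|y^{(b)}\|_2/\sqrt b$.*

We write $d$ for total variation distance and $h$ for Hellinger distance, with $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. We use the following standard properties [17]:

- $h$ is a metric, and $d\le\sqrt2\,h$.
- $h^2$ is convex in each argument and subadditive over products.
- $2h^2$ is at most the Kullback–Leibler divergence.
- On a finite set, $d(\mu,\nu)=\mathbf E_\mu(1-\nu/\mu)_+$.

**Fact 2.4** ([15]). *Poisson processes with intensities $n\lambda$ and $n\lambda'$ satisfy*

$$1-h^2=\exp\Big(-\frac n2\int\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2\Big).$$

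*Hence $d^2\le n\int(\sqrt\lambda-\sqrt{\lambda'})^2$. For tuples of independent processes, the integrals add.*

**Fact 2.5** (Barbour and Hall [1]). *For $0\le\mu\le 1$, we have $d(\mathrm{Binomial}(n,\mu),\mathrm{Poisson}(n\mu))\le\mu$.*

## 3. A Multiple Pass Algorithm

Let $C_1=(32C_0)^2$, and let $C_2$ be a large absolute constant. Set

$$a=\frac{C_1\log n}{\kappa^2n},\qquad b=\Big\lfloor\frac{s}{C_2\log^2n}\Big\rfloor,\qquad \Delta_0=40\max\{a,\sqrt{a/b}\}.$$

For $C_*$ large enough, (2.1) gives $b\ge6k$, $ak\le1$ and $\Delta_0\le1/(400k)$.

Put $w_0=1/k$. For $r\ge1$, let $w_r$ be the least integer power of 2 that is at least $\max\{a,\sqrt{akw_{r-1}/b}\}$.

> **Algorithm LOCATE.** For $r=1,\dots,\ell$:
>
> 1. Divide $[0,1)$ into cells of length $w_r$, and let $N_j$ denote the number of samples in cell $j$. A cell other than the first or last is a *candidate* if $r=1$, or if it contains a point within $2w_{r-1}$ of a current estimate.
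> 2. In one pass, build a fresh CountSketch of the vector $y_j=N_{j+1}-N_{j-1}$, indexed by the candidates.
> 3. Mark each candidate whose estimated $|y_j|$ is at least $\kappa nw_r/2$.
> 4. Scan the midpoints of the marked cells from left to right. Keep a midpoint unless it is within $3w_r$ of the last one kept. The kept midpoints are the new estimates. Abort if there are more than $2k$.
>
> Output the last list of estimates.

Each sample causes at most two updates. Candidates are recognized from the old estimates, and marks are computed during the scan, so neither is stored. The memory is $O(b\log^2n+k\log n)$, which is at most $s$ for $C_2$ large enough.

**Lemma 3.1.** *Let $x_r=k^{-1}(ak^2/b)^{1-2^{-r}}$. For $r\ge1$, we have $w_r\le4\max\{a,x_r\}\le\Delta_0/10$.*

*Proof.* We have $x_0=w_0$ and $x_r=\sqrt{akx_{r-1}/b}$. Suppose $w_{r-1}\le4\max\{a,x_{r-1}\}$. Since $k\le b$, this gives $\sqrt{akw_{r-1}/b}\le2\max\{a,x_r\}$. Rounding up costs at most another factor of 2, so the first inequality follows by induction. The second holds because $ak^2/b\le1$, and so $x_r\le x_1=\sqrt{a/b}$. □

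**Lemma 3.2.** *Let $F\in\mathcal M(k,\kappa,\Delta_0)$, and suppose that the event of Fact 2.2 holds. Suppose also that $r=1$ or that pass $r-1$ located the jumps with error $2w_{r-1}$. Then, with probability at least $1-n^{-3}$, pass $r$ locates them with error $2w_r$.*

*Proof.* Write $w=w_r$. There are $M\le8kw_{r-1}/w+4k$ candidates, and every cell containing a jump is among them. Let $\bar y_j$ be $n$ times the difference between the probabilities of cells $j+1$ and $j-1$. Since $\log n=\kappa^2na/C_1$ and $a\le w$,

$$|y_j-\bar y_j|\le\frac{2C_0}{\sqrt{C_1}}\,\kappa n\sqrt{aw}\le\frac{\kappa nw}{16}. \tag{3.1}$$

Call a cell *near* a jump if the jump is interior to the union of the cell and its two neighbors. At most $6k\le b$ cells are near jumps, and $\bar y_j=0$ for all the others. The first inequality in (3.1) therefore gives

$$\frac{\|y^{(b)}\|_2^2}{b}\le\frac{\kappa^2n^2}{256}\Big(\frac{8akw_{r-1}}b+\frac{4akw}b\Big)\le\frac{9\kappa^2n^2w^2}{256}.$$

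By Fact 2.3 and (3.1), with probability at least $1-n^{-3}$ every estimate is within $\kappa nw/4$ of $\bar y_j$. Assume that this happens.

If a cell contains a jump, its two neighbors lie in the adjacent steps, because the separation is at least $10w$. So $|\bar y_j|\ge\kappa nw$, and the cell is marked. Conversely, every marked cell is near a jump, so its midpoint is within $3w/2$ of that jump. Marked midpoints belonging to one jump are within $3w$ of each other, while those belonging to different jumps are at least $7w$ apart. Step 4 thus keeps exactly one per jump. □

A union bound over the passes, together with Lemma 3.1, proves the following.

**Theorem 3.3.** *Assume (2.1), and let $\Delta\ge\Delta_0$. For every $F\in\mathcal M(k,\kappa,\Delta)$ and every adversary, with probability at least $1-1/n$ the $(\ell,s)$-algorithm LOCATE locates the jumps with error*

$$2w_\ell=O\left(\frac{\log n}{\kappa^2n}+\frac1k\big(\rho\log^3n\big)^{1-2^{-\ell}}\right).$$

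**Remark.** The proof does not need the passes to see the same sample. On a randomly ordered stream one can, as in [10], run them on $\lceil\log\log n\rceil$ consecutive segments. For fixed $k$, $\kappa$ and $\Delta$, one pass and $O(\log^2n)$ bits then give error $\tilde O(1/n)$. The tradeoff proved next is thus caused by the ordering.

## 4. A Nearly Matching Lower Bound for Randomized Algorithms

### 4.1. Protocols with Poisson Inputs

There are $Q$ players. The input of player $q$ is a bounded *rate* $\lambda_q:[0,1]\to[0,\infty)$. The player privately draws a Poisson process of intensity $n\lambda_q$, and keeps it for the whole protocol.

In each round, the players write on a blackboard in a fixed order. A message depends on the blackboard and on the speaker's points and private coins.

Let $\Pi_\lambda$ be the law of the transcript on input $\lambda=(\lambda_q)$. Let $d_r(\lambda,\lambda')$ be the total variation distance between the laws of the first $r$ rounds, so that $d_0=0$.

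Because the players' randomness is independent, the probability of a transcript prefix $\pi$ has the form

$$\prod_qf_q(\pi,\lambda_q). \tag{4.1}$$

Here $f_q$ is the probability that player $q$ would write its messages in $\pi$ when shown the preceding parts of $\pi$.

Part (b) of the next lemma is the Pythagorean lemma of [2]. Part (c) is the only place where the order of the players matters.

**Lemma 4.1.** *Let $\lambda^1,\dots,\lambda^j$ be obtained from $\lambda$ by changing the rates of pairwise disjoint sets of players. Let $\lambda^*$ be obtained by making all these changes.*

*(a) $d(\Pi_\lambda,\Pi_{\lambda^*})\le\sum_id(\Pi_\lambda,\Pi_{\lambda^i})$.*

*(b) If $j=2$, then $h^2(\Pi_\lambda,\Pi_{\lambda^1})\le2h^2(\Pi_\lambda,\Pi_{\lambda^*})$.*

*(c) If $j=2$, and in each round all players of the first set speak before all players of the second, then for $r\ge1$,*

$$d_r(\lambda^2,\lambda^*)\le d_r(\lambda,\lambda^1)+d_{r-1}(\lambda,\lambda^2).$$

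*Proof.* (a) By (4.1), on the support of $\Pi_\lambda$ the ratio $\Pi_{\lambda^*}/\Pi_\lambda$ is the product of the ratios $\Pi_{\lambda^i}/\Pi_\lambda$. For nonnegative numbers, $(1-\prod_it_i)_+\le\sum_i(1-t_i)_+$. Take expectations under $\Pi_\lambda$.

(b) By (4.1), the probabilities of a given prefix under $\lambda,\lambda^1,\lambda^2,\lambda^*$ can be written as

$$\alpha_0\beta_0,\qquad\alpha_1\beta_0,\qquad\alpha_0\beta_1,\qquad\alpha_1\beta_1.$$

The factor $\alpha$ belongs to the first set of players, and $\beta$ to all the others. Sum the inequality $\sqrt{\alpha_0\alpha_1}(\beta_0+\beta_1)\ge2\sqrt{\alpha_0\alpha_1\beta_0\beta_1}$ over full transcripts. This gives

$$h^2(\Pi_\lambda,\Pi_{\lambda^1})+h^2(\Pi_{\lambda^2},\Pi_{\lambda^*})\le2h^2(\Pi_\lambda,\Pi_{\lambda^*}).$$

(c) Suppose that two inputs differ only at players who are silent during some stretch of the protocol. By (4.1), the conditional law of that stretch is the same under both inputs, given any prefix that is possible under both. The stretch therefore leaves the total variation distance unchanged.

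Cut round $r$ just after the last player of the first set has spoken. Let $d'$ denote the distance between the laws of the prefix up to this cut. The preceding observation gives

$$d'(\lambda^2,\lambda^*)=d_r(\lambda^2,\lambda^*),\qquad d'(\lambda,\lambda^1)=d_r(\lambda,\lambda^1),\qquad d'(\lambda,\lambda^2)=d_{r-1}(\lambda,\lambda^2).$$

On these prefixes put $\varphi=(1-\alpha_1/\alpha_0)_+$, with $\varphi=0$ where $\alpha_0=0$. Then

$$d'(\lambda^2,\lambda^*)=\mathbf E_{\lambda^2}\varphi,\qquad d'(\lambda,\lambda^1)=\mathbf E_\lambda\varphi.$$

Since $0\le\varphi\le1$, these two expectations differ by at most $d'(\lambda,\lambda^2)$. □

We now connect protocols to streams of exactly $n$ samples. Call a bounded function $G\ge0$ on $[0,1]$ *admissible* if $\int G\le1/200$. It defines the density

$$F_G=1-\int G+G.$$

We say that an input $\lambda$ *represents* $G$ if $\sum_q\lambda_q=1/200+G$.

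**Lemma 4.2.** *An $(\ell,s)$-algorithm with a fixed random string gives an $\ell$-round protocol with messages of $2s$ bits and the following property. For each $\lambda$ representing an admissible $G$, there is an adversary for $F_G$, depending only on $\lambda$, such that the answers of the protocol and of the algorithm are within total variation distance $1/100$.*

*Proof.* In each round, the players in turn feed their points to the algorithm in increasing order. Each writes down the memory and the number of points read so far. Let $N$ be the total number of Poisson points. If $N>n$, they abort. Otherwise the last player appends $n-N$ uniform points, sorted, using the same ones in every round. The transcript determines the algorithm's answer.

Put $\mu=1/200+\int G\le1/100$, so that $F_G=\sum_q\lambda_q+(1-\mu)$. The adversary independently gives each sample $x$ the label $q$ with probability $\lambda_q(x)/F_G(x)$, and otherwise leaves it unlabeled. It presents the label classes in the order of the players, followed by the unlabeled samples, with each class sorted.

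In both experiments, given the number of labeled points, the labeled points are independent with joint density $\lambda_q(x)/\mu$ in $(q,x)$, and the remaining points are uniform. This number is $\mathrm{Poisson}(n\mu)$ in one experiment and $\mathrm{Binomial}(n,\mu)$ in the other. Apply Fact 2.5. □

We also need a bound that ignores memory. For admissible $G$ and $G'$, both densities are at least $199/200$, and $F_G-F_{G'}$ equals $G-G'$ minus its mean. Hence $h^2(F_G,F_{G'})\le\|G-G'\|_2^2/7$, and so

$$d(F_G^{\otimes n},F_{G'}^{\otimes n})\le\sqrt n\,\|G-G'\|_2. \tag{4.2}$$

### 4.2. Hiding One Increment

**Lemma 4.3.** *Let $K$ be a channel with finitely many outputs, and let $\mu,\mu'$ be input laws with $d(\mu,\mu')\le1/2$. Let $I$ and $I'$ be the mutual information between input and output under $\mu$ and $\mu'$. Then $h(K\mu,K\mu')\le\sqrt I+\sqrt{I'}$.*

*Proof.* Let $\nu$ be $\min(\mu,\mu')$, normalized to have mass one. Then $\nu\le2\mu$ and $\nu\le2\mu'$. Write $K_x$ for the output law on input $x$. By convexity,

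$$h^2(K\nu,K\mu)\le\mathbf E_{x\sim\nu}\,h^2(K_x,K\mu)\le2\,\mathbf E_{x\sim\mu}\,h^2(K_x,K\mu)\le I.$$

The same argument applies to $\mu'$, and the triangle inequality finishes the proof. □

A *team* consists of players $0,1,\dots,P$. Put $\xi=1/(P(P+1))$. The *idle* rates are the constant $\xi+1/P$ for player 0 and the constant $\xi$ for each of the others. They add up to $2/P$.

A *window* is an interval $u$ together with a finite list of *patterns*. These are functions $g$ with values in $[0,\kappa]$ that vanish outside $u$. If $u$ has length $L$, put

$$z=\max\{1,\kappa^2nL\},\qquad T=\lceil2\sqrt z\rceil.$$

On $u$, the team departs from its idle rates according to one of the following *states*.

- **Decoy state $(g,j,t)$.** Here $g$ is a pattern, $1\le j\le P$ and $t\in\{0,\dots,T\}$. Player $j$ gains the rate $tg/(TP)$, and player 0 loses it. The total rate is unchanged.
- **Active state $g$.** Each of the players $1,\dots,P$ gains $g/P$. The total rate rises by $g$.

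In every state, all rates are at least $\xi$.

Fix a protocol, the rates of all players outside the team, and the team's rates outside $u$. Let $X_u$ be the tuple of the team members' point sets in $u$. For a state $\omega$, let $\Pi_\omega$ be the law of the transcript, and let $I(\omega)$ be the mutual information between $X_u$ and the transcript.

**Lemma 4.4.** *Let $\omega$ be a uniformly random decoy state, and let $g$ be an independent, uniformly random pattern. Then*

$$\mathbf E\,d(\Pi_\omega,\Pi_{\mathrm{active}\ g})\le16(P+1)\sqrt{z\,\mathbf E\,I(\omega)}.$$

*Proof.* The channel from $X_u$ to the transcript does not depend on the state. Between $(g,j,t)$ and $(g,j,t+1)$, two rates change, each by at most $\kappa/(TP)$. By Fact 2.4, the two laws of $X_u$ satisfy

$$d^2\le2nL\,\frac{(\kappa/(TP))^2}{4\xi}\le\frac z{T^2}\le\frac14.$$

All decoy states with $t=0$ give the idle rates. Let $\Pi_\circ$ be their common transcript law. Applying Lemma 4.3 to consecutive values of $t$ yields

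$$h(\Pi_\circ,\Pi_{(g,j,t)})\le U(g,j):=2\sum_{t'=0}^T\sqrt{I(g,j,t')}\qquad\text{for all }t. \tag{4.3}$$

The state $(g,j,T)$ makes two changes to the idle rates: player $j$ gains $g/P$, and player 0 loses $g/P$. By Lemma 4.1(b) and (4.3), making only the first change moves the transcript law by at most $\sqrt2\,U(g,j)$ in Hellinger distance. It therefore moves it by at most $2U(g,j)$ in total variation.

The active state makes this first change for every $j$. So Lemma 4.1(a) gives

$$d(\Pi_\circ,\Pi_{\mathrm{active}\ g})\le2\sum_{j=1}^PU(g,j).$$

Also, $d(\Pi_\circ,\Pi_{(g,j,t)})\le\sqrt2\,U(g,j)$ by (4.3). The expected distance in the lemma is thus at most $(2P+\sqrt2)\,\mathbf E\,U$. Finally, Jensen's inequality and $T+1\le4\sqrt z$ give

$$\mathbf E\,U\le2(T+1)\sqrt{\mathbf E\,I(\omega)}\le8\sqrt{z\,\mathbf E\,I(\omega)}.\qquad\square$$

### 4.3. The Hard Instances

Let $m=k-1$ and $L_0=1/(400m)$. For $1\le i\le m$, define the *root* $R_i$ and the interval $E_i$ to its right by

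$$R_i=[(4i-2)L_0,(4i-1)L_0),\qquad E_i=[(4i-1)L_0,4iL_0).$$

For points $\theta_i$ in the closure of $R_i$, put

$$G_\theta=\kappa\sum_{i=1}^m\mathbf 1_{[\theta_i,\,4iL_0)}.$$

This function is admissible. The density $F_{G_\theta}$ is a mixture of the uniform distribution on $[0,1]$ and $m$ other uniform distributions. It belongs to $\mathcal M(k,\kappa,1/(400k))$, and its $(2i-1)$st jump is $\theta_i$.

**Scales.** Let $A=C_3\ell^8$, for a large absolute constant $C_3\ge100$, and let $\sigma=As/m$. Write $z_r=\kappa^2nL_r$. For $r=1,\dots,\ell$, define

$$B_r=\lceil\sqrt{\sigma z_{r-1}}\rceil,\qquad L_r=L_{r-1}/B_r.$$

Since $B_r^2\ge\sigma z_{r-1}=\sigma z_rB_r$, we have

$$B_r\ge\sigma z_r. \tag{4.4}$$

By (2.1) and $k/2\le m\le k$, we have $1\le4\sigma z_0\le A/\rho$. Because $\lceil x\rceil\le2x$ for $x\ge1/2$, induction gives $4\sigma z_r\ge\sqrt{4\sigma z_{r-1}}\ge1$. Consequently,

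$$L_\ell\ge L_0(4\sigma z_0)^{-(1-2^{-\ell})}\ge\Lambda:=\frac{\rho^{1-2^{-\ell}}}{400Ak}. \tag{4.5}$$

For the rest of this subsection, assume $\kappa^2n\Lambda\ge1$. Then $z_r\ge1$ for all $r\le\ell$.

**Windows.** The roots are the windows of level 0. For $1\le r\le\ell$, each window of level $r-1$ is divided into $B_r$ equal *children*, which are the windows of level $r$. A window of level $\ell$ has a single degenerate child, namely its left endpoint.

A window $u$ has one pattern $g_v$ for each child $v$. This pattern equals $\kappa$ on the part of $u$ to the right of $v$, and zero elsewhere.

**Players.** Let $P=400(\ell+1)$. There are $\ell+1$ teams. Team $r$ is responsible for the windows of level $r$, and has its idle rates outside the roots. The idle rates of all teams add up to $1/200$. One further player has rate $\kappa\sum_i\mathbf 1_{E_i}$.

The speaking order is team $\ell$, team $\ell-1$, …, team 0, and then the further player. There are $Q=O(\ell^2)$ players. The protocol of Lemma 4.2 therefore writes at most

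$$S=2s\ell Q=O(\ell^3s)$$

bits.

**Inputs.** Make the following choices independently and uniformly:

- for each window, a decoy state;
- for each $i$, a path $R_i=v^i_0,v^i_1,\dots,v^i_{\ell+1}$ of successive children;
- for each $i$, a *depth* $D_i\in\{0,\dots,\ell+1\}$.

For $r<D_i$, put the window $v^i_r$ in the active state $g_{v^i_{r+1}}$. Every other window uses its decoy state.

The active patterns in $R_i$ add up to $\kappa$ on the part of $R_i$ to the right of $v^i_{D_i}$. So the input represents $G_\theta$, where $\theta_i$ is the right endpoint of $v^i_{D_i}$.

Let $\lambda^{i,r}$ be the input obtained by setting $D_i=r$ and keeping all other choices. The inputs $\lambda^{i,\ell}$ and $\lambda^{i,\ell+1}$ place $\theta_i$ at the two ends of $v^i_\ell$, which are $L_\ell$ apart.

**Lemma 4.5.** *Fix an $(\ell,s)$-algorithm. Consider its output laws against the adversaries that Lemma 4.2 assigns to $\lambda^{i,\ell}$ and $\lambda^{i,\ell+1}$. The total variation distance between these laws, averaged over a uniform $i$ and the choices above, is at most $3/100$.*

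*Proof.* Fix the algorithm's random string, and consider the resulting protocol. For $0\le r\le\ell$, put

$$\delta_r=\mathbf E\,d_r(\lambda^{i,r},\lambda^{i,r+1}).$$

Then $\delta_0=0$.

For $1\le r\le\ell$, obtain $\tilde\lambda^{i,r}$ from $\lambda^{i,r-1}$ by putting $v^i_r$ in the active state $g_{v^i_{r+1}}$, while its parent stays in its decoy state. The protocol is defined on this input, and we make no use of correctness there. Let

$$\eta_r=\mathbf E\,d_\ell(\lambda^{i,r-1},\tilde\lambda^{i,r}).$$

Starting from $\lambda^{i,r-1}$, activating $v_r^i$ changes only team $r$ and gives $\tilde\lambda^{i,r}$. Activating $v^i_{r-1}$ changes only team $r-1$ and gives $\lambda^{i,r}$. Doing both gives $\lambda^{i,r+1}$. Team $r$ speaks first, so Lemma 4.1(c) and $d_r\le d_\ell$ imply

$$\delta_r\le\delta_{r-1}+\eta_r. \tag{4.6}$$

**Claim.** $\eta_r=O(\ell^3/\sqrt A)$.

*Proof of Claim.* Once all choices are fixed, the tuples $X_u$ of the level $r$ windows are independent. Let $I_u$ be the mutual information between $X_u$ and the transcript under those choices. By independence, $\sum_uI_u$ is at most the entropy of the transcript, and hence at most $S$.

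Let $J_i$ be the sum of $I_u$ over the children $u$ of $v^i_{r-1}$. Then $\sum_i\mathbf EJ_i\le S$. Since $\Pr[D_i=r-1]=1/(\ell+2)$,

$$\sum_i\mathbf E[J_i\mid D_i=r-1]\le(\ell+2)S.$$

When $D_i=r-1$, the input does not depend on how the $i$th path continues below $v^i_{r-1}$. Given the input and $v^i_{r-1}$, the window $v^i_r$ is thus uniform among $B_r$ children. Therefore

$$\frac1m\sum_i\mathbf E\big[I_{v^i_r}\,\big|\,D_i=r-1\big]\le\frac{(\ell+2)S}{mB_r}.$$

Now condition on $i$, on $v^i_r$, and on the states of all other windows in $\lambda^{i,r-1}$. The decoy state of $v^i_r$ and the pattern $g_{v^i_{r+1}}$ remain independent and uniform. Lemma 4.4, Jensen's inequality and (4.4) give

$$\eta_r\le16(P+1)\sqrt{\frac{z_r(\ell+2)S}{mB_r}}\le16(P+1)\sqrt{\frac{(\ell+2)S}{As}}=O\Big(\frac{\ell^3}{\sqrt A}\Big).$$

The claim follows.

By (4.6), $\delta_\ell=O(\ell^4/\sqrt A)$, which is at most $1/100$ for $C_3$ large enough. Two applications of Lemma 4.2 add $2/100$. The inputs and adversaries do not depend on the random string, so by convexity we may average over it. □

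### 4.4. Main Theorem

**Theorem 4.6.** *Assume (2.1), and let $\Delta\le1/(400k)$. Suppose that an $(\ell,s)$-algorithm locates the jumps with error $\gamma$ and probability at least $2/3$, for every $F\in\mathcal M(k,\kappa,\Delta)$ and every adversary. Then*

$$\gamma=\Omega\left(\frac1{\kappa^2n}+\frac1{\ell^8k}\Big(\frac{k^2}{\kappa^2ns}\Big)^{1-2^{-\ell}}\right),$$

*with an absolute implied constant.*

*Proof.* Suppose that some $\theta_i$ differs by more than $2\gamma$ between two instances. Then no output is correct for both, so their output laws are at distance at least $1/3$.

First take two instances in which $\theta_1$ differs by $1/(400\kappa^2n)\le L_0$ and the other $\theta_i$ agree. Present the samples in the order drawn. By (4.2), the output laws are within $1/20$. Hence $\gamma\ge1/(800\kappa^2n)$.

If $\kappa^2n\Lambda<1$, this already gives $\gamma\ge\Lambda/800$. Otherwise, Lemma 4.5 supplies two instances whose output laws are within $3/100$ and in which some $\theta_i$ differs by $L_\ell$. Then $\gamma\ge L_\ell/2\ge\Lambda/2$ by (4.5).

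In both cases, $\gamma=\Omega(1/(\kappa^2n)+\Lambda)$. □

Theorems 3.3 and 4.6 match up to polylogarithmic factors whenever $\Delta_0\le\Delta\le1/(400k)$.

**Corollary 4.7.** *Let $\Delta=1/(400k)$. Within the range (2.1), the memory needed to locate the jumps with error $\tilde O(1/(\kappa^2n))$ in $\ell$ passes is*

$$\tilde\Theta\Big(k\,(\kappa^2n/k)^{1/(2^\ell-1)}\Big).$$

*For fixed $k\ge2$ and $\kappa$, and polylogarithmic memory, $(1+o(1))\log\log n$ passes are necessary and sufficient for this error.*

*Proof.* Put $N=\kappa^2n/k$. By the two theorems, the required condition is $(Ns/k)^{1-2^{-\ell}}=\tilde\Omega(N)$. Solving for $s$ gives the first statement.

For fixed $k$ and $\kappa$ and polylogarithmic $s$, the condition forces $n^{2^{-\ell}}\le(\log n)^{O(1)}$. This means $2^\ell=\Omega(\log n/\log\log n)$. Conversely, $\ell=\lceil\log\log n\rceil$ satisfies the condition. □

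## 5. The Need for Separation

LOCATE must see every jump in its first pass. One might hope that later passes could find a narrower component. They help very little.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, under (2.1), the following holds for $\Delta\le c/\sqrt{\kappa^2ns\ell}$. No $(\ell,s)$-algorithm decides whether $F$ has a jump with probability at least $2/3$ for every $F\in\mathcal M(2,\kappa,\Delta)$ and every adversary.*

*Proof.* Let $L=c/\sqrt{\kappa^2ns\ell}$. Place $B\ge1/(2L)$ disjoint windows of length $L$ in $[L,1-L]$. Give each window $u$ the single pattern $\kappa\mathbf 1_u$, which is admissible for small $c$. The density $F_0$ has no jump, and $F_{\kappa\mathbf 1_u}$ has two. Both belong to the class.

If $\kappa^2nL<c$, then (4.2) shows that the two samples are within distance $\sqrt c<1/3$.

Otherwise $z\le\kappa^2nL/c$. Use one team with $P=400$, and put every window in an independent uniform decoy state. This input represents $G=0$. After a window $u$ is activated, it represents $\kappa\mathbf 1_u$.

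Fix the algorithm's random string. The transcript has $O(\ell s)$ bits, so as before $\sum_uI_u=O(\ell s)$. By Lemma 4.4, activating a uniformly random window moves the transcript law by an expected distance of

$$O\big(\sqrt{z\ell s/B}\big)=O\big(\sqrt{\kappa^2nL^2\ell s/c}\big)=O(\sqrt c).$$

Apply Lemma 4.2 and average over the random string. Some pair of instances, one with jumps and one without, then has output laws within $O(\sqrt c)+2/100$. For small $c$ this is less than $1/3$. □

## 6. Learning the Density in $L^p$

In this section, $\kappa=1/2$ and $\Delta=1/(400k)$. Let $\mathcal R_p$ be the infimum, over $(\ell,s)$-algorithms that output a function $\hat F$, of the worst-case value of $(\mathbf E\|\hat F-F\|_p^p)^{1/p}$. The worst case is over $F\in\mathcal M(k,\kappa,\Delta)$ and over adversaries.

**Theorem 6.1.** *Under (2.1), for $1\le p\le2$,*

$$\mathcal R_p=\tilde\Theta\left(\sqrt{\frac kn}+\Big(\frac{k^2}{ns}\Big)^{(1-2^{-\ell})/p}\right).$$

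*Proof.* **The upper bound.** Run LOCATE. During its first pass, also count the samples in each cell of a fixed grid of width $\Delta/4$. The additional $O(k\log n)$ bits fit in memory for $C_2$ large enough. By Bernstein's inequality, with probability $1-O(1/n)$ every grid cell has empirical density within $O(\sqrt{k\log n/n})$ of its true average density.

Suppose that LOCATE succeeds. Its error is $\gamma=2w_\ell\le\Delta/5$. The estimated jumps divide $[0,1]$ into pieces, and the midpoint of each piece is within $\gamma$ of the midpoint of the corresponding true step. Since $\gamma+\Delta/4<\Delta/2$, the grid cell containing the midpoint of the piece lies inside that step.

On each piece, output the empirical density of this cell, truncated to $[0,2]$. If LOCATE aborts, output zero. The points assigned to a wrong step have total length at most $2k\gamma$. Hence

$$\mathbf E\|\hat F-F\|_p^p=O\big((k\log n/n)^{p/2}+k\gamma+1/n\big).$$

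Theorem 3.3 now gives the upper bound.

**The lower bound.** We use Assouad's method [17]. Suppose that $F$ and $F'$ differ by at least $t$ throughout an interval $u$, and that the corresponding output laws are at distance $\delta$. At each point of $u$, any output errs by at least $t/2$ for one of the two densities. So

$$\mathbf E_F\int_u|\hat F-F|^p+\mathbf E_{F'}\int_u|\hat F-F'|^p\ge(1-\delta)(t/2)^p\,\mathrm{length}(u). \tag{6.1}$$

For the first term, let $\tau=\sqrt{k/n}\le1/2$. Take $G=\sum_i(\kappa+\tau e_i)\mathbf 1_{E_i}$ with independent uniform bits $e_i$. These functions are admissible, and their densities are in the class. Flipping $e_i$ changes the density by at least $\tau/2$ on $E_i$. By (4.2), it moves the sample law by at most $\sqrt{kL_0}<1/10$. Summing (6.1) over $i$ gives

$$\mathcal R_p^p=\Omega(mL_0\tau^p)=\Omega(\tau^p).$$

For the second term, suppose first that $\kappa^2n\Lambda<1$. Then $\rho^{1-2^{-\ell}}=\tilde O(k/n)$. As $p\le2$, the second term is $\tilde O(\sqrt{k/n})$, and we are done.

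Otherwise, use the random instance of Section 4.3. The depths $D_i=\ell$ and $D_i=\ell+1$ each have probability $1/(\ell+2)$. Their densities differ by $\kappa(1-L_\ell)\ge\kappa/2$ on $v^i_\ell\subseteq R_i$. The roots are disjoint, so (6.1), Lemma 4.5 and (4.5) give

$$\mathcal R_p^p\ge\frac{0.97\,m}{\ell+2}\Big(\frac\kappa4\Big)^pL_\ell=\Omega\big(\ell^{-9}\rho^{1-2^{-\ell}}\big).\qquad\square$$

Comparing the exponents $1/2$ and $(1-2^{-\ell})/p$ gives a hierarchy of norms.

**Corollary 6.2.** *Fix $k\ge2$, $\ell\ge1$ and $p\in[1,2]$. On $\mathcal M(k,1/2,1/(400k))$, an $\ell$-pass algorithm with polylogarithmic memory can attain $L^p$ error $\tilde O(n^{-1/2})$ if and only if $p\le2-2^{1-\ell}$.*

So one pass reaches $L^1$, two passes reach $L^{3/2}$, three reach $L^{7/4}$, and no constant number reaches $L^2$.

## 7. Conclusions and Further Research

For bounded mixtures with separated jumps, we have determined the tradeoff among passes, memory and samples up to polylogarithmic factors. Two components already force a tradeoff. The memory exponent for full accuracy is $1/(2^\ell-1)$, so each additional pass roughly halves it.

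The logarithmic factors in Theorem 3.3 and the factor $\ell^8$ in Theorem 4.6 remain to be sharpened. It would also be interesting to let the ratio of the densities on the two sides of a jump grow with $n$. Our hard instances have bounded ratio, whereas the left end of the support is found by storing the smallest sample. The tradeoff between these two cases is open.

Finally, Chang [4] extended the zooming method to rectangles in $\mathbb R^d$. We do not know the corresponding tight bounds for locating their faces.
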